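# Round-Optimal Distributed Least Squares using a Debiased Newton-type Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds $m$ machines need to match the accuracy of centralized least squares, when each holds $n$ samples in dimension $d>n$. We treat Gaussian data in the high-dimensional limit, with any covariance spectrum that fills an interval. For large $m$, the answer lies between $1/\omega$ and $1/\omega+2$, where $\omega$ is a harmonic measure determined by the spectrum and by $n/d$. In particular, it does not grow with $m$. The best risk attainable in a single round is $m^{-\omega+o(1)}$. The lower bounds hold for all protocols that exchange $o(d^2)$ bits, and the upper bounds are attained by a debiased variant of DANE.

## 1 Introduction

Suppose that each of $m$ machines holds $n$ independent samples from the linear model

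$$
x\sim\mathcal N(0,\Sigma),\qquad y=\langle x,w^*\rangle+\zeta,\qquad \zeta\sim\mathcal N(0,1),
$$

where $w^*\in\mathbb R^d$ and $\Sigma$ are unknown. Machine $i$ can form the local objective $\phi_i(w)$, the average of $\frac12(\langle x,w\rangle-y)^2$ over its samples. The machines seek a predictor with small excess risk

$$
\mathcal E(w)=(w-w^*)^\top\Sigma\,(w-w^*).
$$

If all $N=nm$ samples are pooled, the empirical minimizer has expected excess risk $d/(N-d-1)$, whatever $\Sigma$ is. One round suffices to compute it if the machines may exchange their $d\times d$ Hessians. Shamir, Srebro and Zhang (2014) asked how few rounds suffice with short messages, and showed that similarity between the local objectives reduces this number. Our aim is to find the number itself.

**One-Shot Averaging.** When $n/d$ is bounded below by a constant larger than one, averaging the local minimizers gives risk $O(d/N)$. See Zhang, Duchi and Wainwright (2013) and Dobriban and Sheng (2021). When $n<d$, local ridge or minimum-norm solutions are biased, and averaging does not remove the bias. Shamir et al. exhibited such a failure for a non-quadratic loss, and suggested that only further rounds could repair it.

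**Newton-type Methods.** Their method, DANE, multiplies the global gradient by the average of the regularized inverse local Hessians. Later work improved the dependence on conditioning (Zhang and Xiao, 2015; Lee et al., 2017; Hendrikx et al., 2020; Fan, Guo and Wang, 2023). For $\Sigma\succcurlyeq\lambda$, the best of these guarantees need about $\sqrt{1+\operatorname{tr}\Sigma/(n\lambda)}$ rounds to reduce the error by a constant factor. Reaching the centralized risk therefore costs a further factor $\log m$. Dereziński et al. (2020) correct the bias of local inverses when the local sample is larger than the effective dimension.

**Lower Bounds.** Arjevani and Shamir (2015) proved round lower bounds under a structural assumption on the vectors that machines may compute. Their instances do not arise from i.i.d. data, and they left open the removal of the assumption. Lee et al. (2017) treat random data, again for a restricted class of algorithms. Other lower bounds count bits (Braverman et al., 2016; Vempala, Wang and Woodruff, 2020; Ghadiri et al., 2024) or matrix-vector queries (Shamir, 2026), rather than rounds.

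**Our Results.** We associate with the spectrum of $\Sigma$ and the ratio $n/d<1$ a number $\omega\in(0,1)$. Letting first $d$ and then $m$ grow, we show the following.

- The optimal one-round risk is $m^{-\omega+o(1)}$. Thus better local estimators give a polynomial gain, but none reaches the centralized rate $1/m$.
- Every protocol with $R$ rounds and $o(d^2)$ bits has risk at least $m^{-R\omega-o(1)}$.
- A variant of DANE attains the centralized risk, including its constant, in $\lfloor1/\omega\rfloor+2$ rounds.

The lower bound holds separately for each spectrum, with random eigenvectors and a random $w^*$. The worst case follows as a corollary. For example, with condition number $100$ and $n=d/4$, nine rounds are not enough and eleven are.

**Notation and Definitions.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $f[s_0,\dots,s_j]$ for divided differences. For distinct nodes,

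$$
f[s_0,\dots,s_j]=\sum_k \frac{f(s_k)}{\prod_{k'\ne k}(s_k-s_{k'})}.
$$

In each *round* of a protocol, all machines simultaneously broadcast bit strings. A message may be any measurable function of the sender's data, the earlier rounds, and shared randomness. The output $\tilde w$ is a function of all messages and the shared randomness. A sequence of protocols indexed by $d$ is *subquadratic* if its total length is $B=o(d^2)$ bits, with $m$ and $R$ fixed.

## 2 Distributed Least Squares and One-shot Estimation

Fix $\gamma\in(0,1)$ and an interval $\mathcal I=[\lambda,L]$ with $0<\lambda<L$. Fix a probability measure $\nu$ on $\mathcal I$ whose density is bounded away from zero. We let $d\to\infty$ with $n/d\to\gamma$ and

$$
\Sigma=O\Lambda O^\top,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),
$$

where $\lambda_a\in\mathcal I$ and the empirical distribution of the $\lambda_a$ tends to $\nu$. The protocol may know $\Lambda$.

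Let $O$ be a uniformly random orthogonal matrix, and let $w^*\sim\mathcal N(0,I/d)$ be independent of it. Define $\mathcal R_R(m)$ as the infimum of $\liminf_d\mathbb E\,\mathcal E(\tilde w)$ over subquadratic $R$-round protocols. The centralized benchmark is $1/(\gamma m-1)$. We denote by $R^*$ the least $R$ for which $\mathcal R_R(m)=O(1/m)$.

To define the exponent, put

$$
d\tau(s)=\frac{s^2}{\gamma}\,d\nu(s),\qquad
\Phi(z)=\int\frac{d\tau(s)}{|s-z|^2},\qquad
\Omega_\theta=\{z\in\mathbb C:\Phi(z)>\theta\}.
$$

Note that $\Phi(0)=1/\gamma$. For $0<\theta<1/\gamma$, the set $\Omega_\theta$ is a Jordan domain containing $[0,L]$. Let

$$
\omega_\theta=\Pr\big[\text{planar Brownian motion started at }0\text{ leaves }\Omega_\theta\text{ before hitting }\mathcal I\big].
$$

We write $\Omega=\Omega_1$ and $\omega=\omega_1$. The function $\theta\mapsto\omega_\theta$ is continuous (Appendix A). The boundary of $\Omega$ is familiar from the theory of sample covariance spectra (Silverstein and Choi, 1995).

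**Theorem 1.** *As $m\to\infty$, the following hold.*

1. *$\mathcal R_1(m)=m^{-\omega+o(1)}$.*
2. *For every fixed $R$, $\mathcal R_R(m)\ge m^{-R\omega-o(1)}$.*
3. *If $R>1+1/\omega$, then $\mathcal R_R(m)\le(1+o(1))/(\gamma m)$.*

*Consequently,*

$$
\lceil1/\omega\rceil\ \le\ R^*\ \le\ \lfloor1/\omega\rfloor+2 .
$$

*The upper bounds also hold with $\limsup_d$, for every $O$ and every $w^*$ of bounded norm. They use $O(d\log d)$ bits per machine per round.*

The theorem follows from Theorems 2 and 3 below. The mechanism is as follows. On average, an estimator acts as a filter $g(\Sigma)\Sigma w^*$, so its bias is described by $f(s)=1-sg(s)$. A single machine can implement with bounded variance those filters which are analytic and bounded on a neighborhood of $\overline\Omega$. Each round gains a factor $\sqrt m$ in the permitted size of the filter. An estimator with error $\varepsilon$ thus needs $|f|\lesssim\varepsilon$ on $\mathcal I$ and $|f|\lesssim\varepsilon m^{R/2}$ on $\Omega$. Since $f(0)=1$, the maximum principle forces $\varepsilon m^{R\omega/2}\gtrsim1$.

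## 3 Debiased Approximate Newton-type Method

DANE uses $(\nabla^2\phi_i+\mu I)^{-1}$ as a local substitute for $\Sigma^{-1}$. We use instead an unbiased estimate of $p(\Sigma)$, where $p(z)=\sum_kp_kz^k$ approximates $1/z$ on $\mathcal I$. Machine $i$ forms

$$
\hat p_i=\sum_kp_k\ \operatorname{avg}\big(x_{l_1}x_{l_1}^\top\cdots x_{l_k}x_{l_k}^\top\big),
$$

where the average runs over ordered $k$-tuples of distinct local samples. Statistics of this kind appear in Robins et al. (2008). Kong and Valiant (2018) combine them with polynomial approximation to estimate the noise level in regression from fewer than $d$ samples.

> **Procedure Debiased DANE**
>
> **Parameters:** rounds $R$, a polynomial $p$, a small $\alpha>0$. Let $q(z)=zp(z)$.
>
> **Initialize:** $w^{(0)}=0$. Set aside disjoint groups $S_1,\dots,S_R$ of $m'=\lceil m/\log m\rceil$ machines each. Let $\phi$ be the average objective of the remaining machines.
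>
> **Round 1:** Compute $\nabla\phi(w^{(0)})$. Each $i\in S_1$ averages $yx$ over $\lceil\alpha n\rceil$ samples to get $b_i$, and forms $\hat p_i$ from its other samples. Set $w^{(1)}=\frac1{m'}\sum_{i\in S_1}\hat p_ib_i$.
>
> **Round $t+1$, for $t=1,\dots,R-1$:** Compute $\nabla\phi(w^{(t)})$ and, at the same time,
>
> $$w^{(t+1)}=w^{(t)}-\frac1{m'}\sum_{i\in S_{t+1}}\Big[\hat p_i\,\nabla\phi(w^{(t-1)})+\hat q_i\,(w^{(t)}-w^{(t-1)})\Big].$$

A DANE iteration takes two rounds, one for the gradient and one for the local solves. Here the two overlap. The local step uses the previous gradient, and the term $\hat q_i$ compensates for the delay.

The analysis rests on two lemmas. The first provides a polynomial with the right balance between accuracy and size.

**Lemma 1.** *For every $\delta>0$ there are a constant $C$ and a smooth Jordan curve $\Gamma$ around $\mathcal I$, with $\max_\Gamma\Phi<1$, such that for every large $K$ some real polynomial $p$ satisfies*

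$$
\max_{s\in\mathcal I}|1-sp(s)|\le CK^{-\omega+\delta},\qquad \max_\Gamma|p|\le CK^{1-\omega+\delta}.
$$

The second bounds the variance independently of the degree. Put $\Phi_d(z)=\frac1n\sum_a\lambda_a^2/|\lambda_a-z|^2$.

**Lemma 2.** *Let $\Gamma$ be a smooth Jordan curve around $\mathcal I$ with $\limsup_d\max_\Gamma\Phi_d<1$. There is a constant $C$ such that for every real polynomial $p$, all $d$ large enough in terms of $p$, and every $v\in\mathbb R^d$,*

$$
\mathbb E\,\hat p_i=p(\Sigma),\qquad \mathbb E\|\hat p_iv\|^2\le C\max_\Gamma|p|^2\,\|v\|^2 .
$$

The lemmas are proved in Appendices A and B. They give the following guarantee, proved in Appendix C.

**Theorem 2.** *Fix $R$ and a small $\delta>0$. Take $p$ from Lemma 1, and take $\alpha<1-\max_\Gamma\Phi$. Suppose that $w^*$ is independent of the covariates and the noise, with $\mathbb E\|w^*\|^4$ bounded. For all large $m$:*

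1. *If $K=\sqrt m$, then $\limsup_d\mathbb E\|w^{(1)}-w^*\|^2\le m^{-\omega+O(\delta)}$.*
2. *If $K=m^{1/(2+2\omega)}$ and $\hat w=\arg\min\phi$, then $\limsup_d\mathbb E\|w^{(R)}-\hat w\|^2\le m^{-R\omega/(1+\omega)+O(R\delta)}$.*

When $R>1+1/\omega$ and $\delta$ is small, the last bound is $o(1/m)$. The minimizer $\hat w$ uses $(1-o(1))m$ machines, so its limiting risk is $(1+o(1))/(\gamma m)$. This gives the upper bounds in Theorem 1.

## 4 Lower Bound for Arbitrary Protocols

We first attach a filter to an arbitrary estimator, and express its divided differences as sums over paths through the data (Section 4.1). We then show that a protocol with $R$ rounds cannot use paths that switch machines $R$ or more times (Section 4.2). The resulting bound makes the filter analytic on $\Omega$ (Section 4.3).

### 4.1 The Filter of an Estimator

Since $\mathcal E(\tilde w)\ge\lambda\|\tilde w-w^*\|^2$, it suffices to bound the Euclidean error. We make two reductions.

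First, we project $\tilde w$ onto the ball of radius $2$. This increases the mean squared error by at most $o(1)$.

Second, we let the machines rotate their covariates by a shared uniformly random orthogonal matrix, and rotate the output back. The protocol becomes equivariant, and its error at $\Sigma=\Lambda$ equals its original average error. From now on $\Sigma=\Lambda$.

For a positive definite matrix $S$, let $\mathbb E_S$ denote expectation when the covariates have covariance $S$, and set

$$
G(S)=d\,\mathbb E_S\big[\tilde w\,w^{*\top}\big]\,S^{-1}.
$$

Equivariance gives $G(USU^\top)=UG(S)U^\top$ for orthogonal $U$. Taking $U$ to be a sign matrix shows that $G$ maps diagonal matrices to diagonal matrices. Write $G(\Lambda)=\operatorname{diag}(g_1,\dots,g_d)$. Cauchy–Schwarz, applied to $\mathbb E[(w^*_a-\tilde w_a)w^*_a]$, gives

$$
\frac1d\sum_a(1-\lambda_ag_a)^2\le\mathbb E\|\tilde w-w^*\|^2. \tag{1}
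$$

Let $X\in\mathbb R^{N\times d}$ be the full data matrix, and let $Z=X\Lambda^{-1/2}$. For distinct coordinates $\mathbf a=(a_0,\dots,a_j)$ and arbitrary samples $\mathbf l=(l_0,\dots,l_j)$, let $H_{\mathbf a,\mathbf l}$ be the product

$$
Z_{l_0a_0}Z_{l_0a_1}\,Z_{l_1a_1}Z_{l_1a_2}\cdots Z_{l_{j-1}a_j}\,Z_{l_ja_j}\,\zeta_{l_j},
$$

with every squared factor $Z_{la}^2$ replaced by $Z_{la}^2-1$.

**Lemma 3.** *Suppose that $\lambda_{a_0},\dots,\lambda_{a_j}$ are distinct. Let $g[\mathbf a]$ be the divided difference of the values $g_{a_k}$ at the nodes $\lambda_{a_k}$. Then*

$$
\lambda_{a_0}^{1/2}\lambda_{a_1}\cdots\lambda_{a_j}\;g[\mathbf a]=\sum_{\mathbf l}\mathbb E\big[\tilde w_{a_0}H_{\mathbf a,\mathbf l}\big].
$$

This identity is exact and uses no communication constraint. It is proved in Appendix D. We will use it in the manner of the higher-order Cramér–Rao bounds of Bhattacharyya (1946).

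### 4.2 The Effect of Limited Communication

A *run* of a sequence is a maximal block of equal consecutive terms. The next lemma is a Gaussian version of the pointer chasing bound of Nisan and Wigderson (1993).

**Lemma 4.** *Fix $k$. Let $A_1,\dots,A_k$ be independent $d\times d$ matrices with i.i.d. $\mathcal N(0,1/d)$ entries. Each is held by one machine, and the sequence of owners has more than $R$ runs. The machines may hold further independent private inputs. Let $D_1,\dots,D_k$ be deterministic matrices and $v_0$ a deterministic vector, all of norm at most one. Then every subquadratic $R$-round protocol with $\|\tilde w\|\le2$ satisfies*

$$
\mathbb E\,\big|\langle\tilde w,\ D_kA_k\cdots D_1A_1v_0\rangle\big|\to0 .
$$

*For a given bound $B=o(d^2)$, the convergence is uniform over the protocol, the $D_r$ and $v_0$.*

The proof is in Appendix E. Of the $m^{j+1}$ sequences of machines that a path may visit, at most $(m(j+1))^R$ have $R$ runs or fewer. Combining this count with Lemmas 3 and 4 gives the following (Appendix F).

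**Lemma 5.** *For a subquadratic $R$-round protocol, let $\varepsilon^2=\liminf_d\mathbb E\|\tilde w-w^*\|^2$. There is $g\in L^2(\nu)$ such that $\int(1-sg(s))^2d\nu\le\varepsilon^2$ and, for all $j\ge0$,*

$$
\int g[s_0,\dots,s_j]^2\,d\tau^{\otimes(j+1)}\le L\,\varepsilon^2\,m^R(j+1)^R .
$$

### 4.3 Analytic Continuation

The bound in Lemma 5 grows only polynomially in $j$. This forces $g$ to extend beyond the spectrum.

**Lemma 6.** *Suppose that the $j$-th divided difference of $g$ has norm at most $M(j+1)^{R/2}$ in $L^2(\tau^{\otimes(j+1)})$, for all $j\ge0$. Then $g$ agrees almost everywhere on $\mathcal I$ with a function analytic on $\Omega$. For each $\theta>1$, this function is bounded by $CM$ on $\overline{\Omega_\theta}$, where $C$ depends only on $\nu,\gamma,R,\theta$.*

The proof is in Appendix G. The last step is the two-constants theorem of complex analysis. Similar arguments give statistical lower bounds in Polyanskiy, Suresh and Wu (2017).

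**Theorem 3.** *For every $R\ge1$ and $\theta\in(1,1/\gamma)$, there is $c>0$ such that $\mathcal R_R(m)\ge c\,m^{-R\omega_\theta}$ for all $m$.*

The proof is in Appendix H. Letting $\theta\downarrow1$ completes Theorem 1.

## 5 Dependence on the Spectrum and the Local Sample Size

We now evaluate $\omega$. Both corollaries are proved in Appendix I.

**Corollary 1.** *Let $\mu>0$ solve $\int\frac{s^2}{(s+\mu)^2}\,d\nu(s)=\gamma$. Then*

$$
R^*\le2+\frac{\pi}{2\sqrt2}\sqrt{1+\frac\mu\lambda},\qquad \mu\le\lim_d\frac{\operatorname{tr}\Sigma}{4n}.
$$

This removes the factor $\log m$ from the earlier guarantees. It can also improve them polynomially. If the eigenvalues decay like $j^{-a}$ with $\frac12<a<1$, so that $\nu$ has density proportional to $s^{-1-1/a}$ on $\mathcal I$, then $\mu/\lambda=O(\gamma^{-a})$. In contrast, $\operatorname{tr}\Sigma/(n\lambda)\ge d/n$.

We next consider protocols which know only $\lambda$ and $L$.

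**Corollary 2.** *Theorem 1 also holds for the worst-case risk over all $\lambda\preccurlyeq\Sigma\preccurlyeq L$ and $\|w^*\|\le2$, with*

$$
\omega=\frac{\displaystyle\int_{b_0}^{b}\big[(t^2-1)(b-t)\big]^{-1/2}dt}{\displaystyle\int_{1}^{b}\big[(t^2-1)(b-t)\big]^{-1/2}dt}.
$$

*Here $\kappa=L/\lambda$, $r=\sqrt\gamma\,(1-1/\kappa)$, $b=\frac12(r+1/r)$ and $b_0=\frac12(\sqrt\gamma+1/\sqrt\gamma)$. In particular, as $\kappa\to\infty$,*

$$
R^*\sim\mathbf K(k)\sqrt{k\kappa},\qquad k=\frac{1-\sqrt\gamma}{1+\sqrt\gamma},
$$

*where $\mathbf K(k)$ is the complete elliptic integral of the first kind with modulus $k$.*

Thus the factor $\sqrt\kappa$ of accelerated gradient descent is unavoidable for every ratio $n/d<1$. Its coefficient vanishes like $\sqrt{1-n/d}$ as $n$ approaches $d$. For $\kappa=100$ and $\gamma=1/4$, the formula gives $1/\omega\approx9.4$, which is the example in the introduction.

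These results have limits. They concern Gaussian covariates and the squared loss. They let $d$ grow before $m$, and we do not quantify how large $d$ must be. The local computation is polynomial in $d$ for fixed $m$, but we have not optimized it. Finally, the two bounds on $R^*$ differ by one round, or by two if $1/\omega$ is an integer.

## References

- N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.
- A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 1946.
- M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 2009.
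- M. Dereziński, B. Bartan, M. Pilanci and M. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*, 2020.
- E. Dobriban and Y. Sheng. Distributed linear regression by averaging. *Ann. Statist.*, 2021.
- J. Fan, Y. Guo and K. Wang. Communication-efficient accurate statistical estimation. *JASA*, 2023.
- J. Garnett and D. Marshall. *Harmonic Measure*. Cambridge University Press, 2005.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
- H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- J. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595; journal version in *JMLR*, 2017.
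- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- Y. Polyanskiy, A. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- O. Shamir, N. Srebro and T. Zhang. Communication efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- J. Silverstein and S. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- S. Vempala, R. Wang and D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
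- Y. Zhang, J. Duchi and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.
- Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. *ICML*, 2015.

## A The Domains $\Omega_\theta$ and Proof of Lemma 1

Since the density of $\nu$ is bounded below, $\Phi=\infty$ on $\mathcal I$. By Fatou's lemma, $\Phi$ is continuous as a map into $(0,\infty]$. It tends to zero at infinity. It decreases strictly as $|\operatorname{Im}z|$ grows, and as $z$ moves away from $\mathcal I$ along the real axis.

Hence $\Omega_\theta$ is the region between the graph of a continuous function on an interval and its reflection. Its boundary moves continuously with $\theta$ in Hausdorff distance. By Beurling's estimate (Garnett and Marshall, 2005), Brownian motion started within distance $\beta$ of a curve of diameter bounded below hits that curve before moving distance $\sqrt\beta$, with probability tending uniformly to one as $\beta\to0$. Thus $\omega_\theta$ is continuous in $\theta$.

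We turn to the lemma. Fix $\theta<1$ with $\omega_\theta\ge\omega-\delta/2$. Let $\psi$ map $\Omega_\theta\setminus\mathcal I$ conformally onto an annulus $\{1<|v|<\varrho\}$, with $\mathcal I$ corresponding to the inner circle. The function $\log|\psi|/\log\varrho$ is harmonic with boundary values $0$ and $1$, so $|\psi(0)|=\varrho^{\omega_\theta}$.

Let $\Gamma_c=\{|\psi|=\varrho^c\}$. Take $\Gamma=\Gamma_c$, with $c>\omega_\theta$ so close to one that $\Phi<1$ on $\Gamma$. Put $\beta=\min(\delta/4,\omega_\theta/3)$.

Cauchy's formula splits $\psi^k$ as $f+f_-$, where $f$ is analytic on $\Omega_\theta$ and $f_-$ is given outside $\Gamma_\beta$ by a Cauchy integral over $\Gamma_\beta$. Therefore $|f_-|\le C\varrho^{\beta k}$ on and outside $\Gamma_{2\beta}$. Using the maximum principle inside $\Gamma_{2\beta}$, we get for large $k$

$$
\max_{\mathcal I}|f|\le C\varrho^{2\beta k},\qquad \max_\Gamma|f|\le C\varrho^k,\qquad |f(0)|\ge\tfrac12\varrho^{\omega_\theta k}.
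$$

With $k=\lceil\log_\varrho K\rceil$, the analytic function $(1-f(z)/f(0))/z$ satisfies both bounds of the lemma. By Runge's theorem, so does a polynomial $p$, after enlarging $C$. Since $\Gamma$ is symmetric about the real axis, we may replace $p(z)$ by $\frac12\big(p(z)+\overline{p(\bar z)}\big)$, which has real coefficients. ∎

## B Proof of Lemma 2

Unbiasedness follows from the independence of distinct samples. For the second claim, work in the eigenbasis of $\Sigma$ and write $x_lx_l^\top=\Sigma+\Delta^l$. The $j$-th divided difference of $z^k$ is the sum of all monomials of degree $k-j$ in the nodes. Expanding the products therefore gives $\hat p_iv=\sum_{j\le\deg p}T_j$, where

$$
(T_j)_{a_0}=\operatorname*{avg}_{l_1,\dots,l_j}\ \sum_{a_1,\dots,a_j}p[\lambda_{a_0},\dots,\lambda_{a_j}]\,\Delta^{l_1}_{a_0a_1}\cdots\Delta^{l_j}_{a_{j-1}a_j}\,v_{a_j}.
$$

The matrices $\Delta^l$ are independent and centered. Hence the $T_j$ are orthogonal, and two tuples of samples contribute to $\mathbb E\|T_j\|^2$ only if one is a permutation of the other. Moreover,

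$$
\mathbb E\,\Delta_{ab}\Delta_{a'b'}=\lambda_a\lambda_b(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}).
$$

So two walks from $a_0$ contribute only if they have the same multiset of undirected edges. By the parity of degrees, they then have the same endpoint $a_j$. Each walk has $O_j(1)$ such partners.

For a given $a_j$, only $O_j(d^{j-1})$ walks repeat a vertex. They contribute $O_p(1/d)\|v\|^2$ in total. A walk without repeated vertices is matched only with itself, under the identity permutation. Therefore

$$
\mathbb E\|T_j\|^2\le n^{-j}\sum_{a_0,\dots,a_j}p[\lambda_{a_0},\dots,\lambda_{a_j}]^2\,v_{a_j}^2\prod_{k=1}^j\lambda_{a_{k-1}}\lambda_{a_k}+O_p(1/d)\|v\|^2 .
$$

The product of eigenvalues is at most $(L/\lambda)\prod_{k<j}\lambda_{a_k}^2$. Insert the formula

$$
p[s_0,\dots,s_j]=\frac1{2\pi i}\oint_\Gamma\frac{p(z)\,dz}{\prod_k(z-s_k)}
$$

and apply Cauchy–Schwarz to the integral. The main term is then at most

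$$
C\max_\Gamma|p|^2\,\big(\max_\Gamma\Phi_d\big)^j\,\|v\|^2,
$$

where $C$ depends only on $\Gamma$ and $\mathcal I$. Summing the geometric series in $j$ proves the lemma. ∎

## C Proof of Theorem 2

Constants $C$ do not depend on $m$ or $d$. Put

$$
\beta=K^{-\omega+\delta},\qquad \eta=K^{1-\omega+\delta}/\sqrt{m'} .
$$

We have $\Phi_d\to\Phi$ uniformly on $\Gamma$. By the choice of $\alpha$, Lemma 2 applies with both $n$ and $n-\lceil\alpha n\rceil$ samples.

Given $w^*$, the vector $b_i$ is independent of $\hat p_i$. It has mean $\Sigma w^*$ and second moment at most $C(1+\|w^*\|^2)$. Thus $w^{(1)}$ has conditional mean $p(\Sigma)\Sigma w^*$, and Lemmas 1 and 2 give

$$
\big(\mathbb E\|w^{(1)}-w^*\|^2\big)^{1/2}\le C(\beta+\eta).
$$

Taking $K=\sqrt m$ proves the first part.

For the second part, let $\hat\Sigma=\nabla^2\phi$ and $e_t=w^{(t)}-\hat w$, so that $\nabla\phi(w^{(t)})=\hat\Sigma e_t$. The covariates of $S_{t+1}$ are independent of everything used earlier. Averaging over them, $e_{t+1}$ has conditional mean

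$$
(I-\Sigma p(\Sigma))\,e_t-p(\Sigma)(\hat\Sigma-\Sigma)\,e_{t-1}.
$$

By Lemma 2, its conditional variance is at most $C\eta^2(\|\hat\Sigma e_{t-1}\|+\|e_t-e_{t-1}\|)^2$.

Lemma 1 gives $\|p(\Sigma)\|\le C$. By the standard bound on the singular values of a Gaussian matrix, $\|\hat\Sigma-\Sigma\|\le C/\sqrt m$ outside an event of probability $2e^{-d}$. That event contributes $o(1)$ to the mean squared error, because all fourth moments are at most polynomial in $d$.

Let $\varepsilon_t$ be the $L^2$ norm of $e_t$ on the complementary event. Then

$$
\varepsilon_0\le C,\qquad \varepsilon_1\le C(\beta+\eta),\qquad \varepsilon_{t+1}\le C(\beta+\eta)\,\varepsilon_t+C\eta\,\varepsilon_{t-1}.
$$

For $K=m^{1/(2+2\omega)}$ and $\rho=K^{-\omega}$, we have $\beta\le\rho\,m^{O(\delta)}$ and $\eta\le\rho^2m^{O(\delta)}$. Induction gives $\varepsilon_R\le\rho^Rm^{O(R\delta)}$, as claimed.

It remains to count bits. Each machine sends at most one vector per round. For fixed $m$, these vectors are polynomials of bounded degree in the data and the earlier messages. Clipping their entries at a large power of $d$, and rounding to a sufficiently small inverse power, changes the output by $o(1)$ in $L^2$. Each message then has $O(d\log d)$ bits. ∎

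## D Proof of Lemma 3

Let $S(t)$ be $\Lambda$ with $t_k$ added in positions $(a_{k-1},a_k)$ and $(a_k,a_{k-1})$, for $k=1,\dots,j$. We compute

$$
\partial_{t_1}\cdots\partial_{t_j}\,G(S(t))_{a_0a_j}\Big|_{t=0} \tag{2}
$$

in two ways. The map $G$ is smooth, since $\tilde w$ is bounded and $S$ enters through a Gaussian density.

**Using equivariance.** The perturbation affects only a tridiagonal block $T(t)$ of size $j+1$. For small $t$, this block has distinct eigenvalues $s_k(t)$ and an orthogonal eigenvector matrix $U(t)$, both smooth in $t$, with $s_k(0)=\lambda_{a_k}$. The corner entry of $(z-T)^{-1}$ is $t_1\cdots t_j/\det(z-T)$. Taking residues,

$$
U_{0k}U_{jk}=\frac{t_1\cdots t_j}{\prod_{k'\ne k}(s_k(t)-s_{k'}(t))}.
$$

By equivariance, $G(S(t))_{a_0a_j}=\sum_kg_{a_k}(t)\,U_{0k}U_{jk}$. Here $g_a(t)$ are the entries of $G$ at the diagonalization of $S(t)$. They are smooth, and $g_a(0)=g_a$. Hence (2) equals $g[\mathbf a]$.

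**Using the likelihood.** The gradient of the log posterior density of $w^*$ given $(X,y)$ is $X^\top\zeta-dw^*$. It has conditional mean zero, so $d\,\mathbb E_S[\tilde ww^{*\top}]=\mathbb E_S[\tilde w\,\zeta^\top X]$.

Now regard $\tilde w$ as a function of $X$, $w^*$, $\zeta$ and the shared randomness. Only the law of $X$ depends on $S$. Let $\varphi_S$ be its density, and let $\partial_{la}=\partial/\partial X_{la}$. Then

$$
G(S)_{ab}=\sum_l\mathbb E\int\tilde w_a\,\zeta_l\,(-\partial_{lb})\varphi_S(X)\,dX .
$$

The heat equation gives $\partial_{t_k}\varphi_{S(t)}=\sum_l\partial_{la_{k-1}}\partial_{la_k}\varphi_{S(t)}$. At $S=\Lambda$, the entries of $X$ are independent. A first derivative $-\partial_{la}$ multiplies the density by $Z_{la}/\sqrt{\lambda_a}$, and a second derivative $\partial_{la}^2$ multiplies it by $(Z_{la}^2-1)/\lambda_a$.

In (2), column $a_0$ is differentiated once and each other column $a_k$ twice. So (2) equals

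$$
\big(\lambda_{a_0}^{1/2}\lambda_{a_1}\cdots\lambda_{a_j}\big)^{-1}\sum_{\mathbf l}\mathbb E\big[\tilde w_{a_0}H_{\mathbf a,\mathbf l}\big].\qquad∎
$$

## E Proof of Lemma 4

For a random vector or matrix $Y$, let $\mathrm{KL}(Y)$ be its relative entropy with respect to i.i.d. $\mathcal N(0,1/d)$ entries. We use two standard facts.

**(T)** A random vector $Y\in\mathbb R^d$ can be coupled with $\xi\sim\mathcal N(0,I/d)$ so that $\mathbb E\|Y-\xi\|^2\le2\,\mathrm{KL}(Y)/d$ (Talagrand, 1996).

**(BL)** Let $A$ be any random $d\times d$ matrix. If a distribution on vectors $v$ satisfies $\mathbb E\,vv^\top\preccurlyeq\beta I$, then

$$
\mathbb E_v\big[\|v\|^2\,\mathrm{KL}(Av/\|v\|)\big]\le\beta\,\mathrm{KL}(A),
$$

where $v$ is held fixed inside the relative entropy.

The second fact is an entropic Brascamp–Lieb inequality (see Carlen and Cordero-Erausquin, 2009). The score of a marginal is the conditional expectation of the projected score. Jensen's inequality thus gives (BL) for relative Fisher information, and integration along the Ornstein–Uhlenbeck semigroup gives it for entropy.

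We may assume that the protocol is deterministic and that $B\ge d$. Let $T>R$ be the number of runs, and add empty rounds so that there are $T-1$ rounds. Let $v_t$ be the vector obtained from $v_0$ by applying the first $t$ runs. Let $\mathcal F_t$ be generated by the first $t$ rounds and $v_1,\dots,v_t$.

Each message and each $v_t$ is a function of one machine's input and of variables revealed earlier. Hence the machines' inputs are independent given $\mathcal F_t$. We prove by induction on $t$ that

$$
\mathbb E\|Pv_{t+1}\|^2\to0\quad\text{for all }\mathcal F_t\text{-measurable orthogonal projections }P\text{ of rank }o(d). \tag{3}
$$

All $\|A_r\|$ have bounded moments and are at most $3$ with probability tending to one. It therefore suffices to prove convergence in probability.

Write $v_{t+1}=MAv_t$, where $A$ is the first Gaussian matrix of run $t+1$ and $M$ is the product of the remaining factors of that run. Let $i$ be the owner of the run. For $t=0$, the vector $Av_0$ is an isotropic Gaussian independent of $M$, and (3) follows.

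For $t\ge1$, let $\mathcal G$ be generated by $\mathcal F_{t-1}$, the message of $i$ in round $t$, and $M$. Given $\mathcal F_{t-1}$, the vector $v_t$ and the other messages of round $t$ depend only on machines other than $i$. This has two consequences:

- The law of $A$ given $(\mathcal F_t,M)$ equals its law given $\mathcal G$.
- The law of $v_t$ given $\mathcal G$ equals its law given $\mathcal F_{t-1}$.

Moreover, $A$ is independent of $(v_1,\dots,v_{t-1},M)$, and the rest of $\mathcal G$ consists of at most $B$ bits. So $\mathbb E\,\mathrm{KL}(A\mid\mathcal G)\le B$.

Put $\bar v=v_t\mathbf 1\{\|v_t\|\le3^k\}$. Let $Q$ project onto the top $\lceil\sqrt B\rceil=o(d)$ eigenvectors of $\mathbb E[\bar v\bar v^\top\mid\mathcal F_{t-1}]$, and let $v=(I-Q)\bar v$. By the induction hypothesis, $v_t-v\to0$ in probability. By construction,

$$
\mathbb E[vv^\top\mid\mathcal G]\preccurlyeq\frac{9^k}{\sqrt B}\,I .
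$$

Apply (BL) given $\mathcal G$, and then (T) given $(\mathcal F_t,M)$. We obtain $\xi\sim\mathcal N(0,I/d)$, independent of $(\mathcal F_t,M)$, with

$$
\mathbb E\,\big\|Av-\|v\|\xi\big\|^2\le\frac2d\cdot\frac{9^k}{\sqrt B}\cdot B\to0 .
$$

Finally, $\mathbb E\|PM\xi\|^2\le\mathbb E[\|M\|^2\operatorname{rank}P]/d\to0$. This proves (3).

Take $t=T-1$, and let $P$ project onto $\tilde w$. This gives the lemma. The argument applies to every sequence of protocols, matrices $D_r$ and vectors $v_0$, so the convergence is uniform. ∎

## F Proof of Lemma 5

**The limiting filter.** Pass to a subsequence along which $\mathbb E\|\tilde w-w^*\|^2\to\varepsilon^2$. By (1), $\frac1d\sum_ag_a^2$ is bounded, so

$$
\Big|\frac1d\sum_ag_af(\lambda_a)\Big|\le C\Big(\frac1d\sum_af(\lambda_a)^2\Big)^{1/2}
$$

for every $f$. Along a further subsequence, there is therefore $g\in L^2(\nu)$ such that $\frac1d\sum_ag_af(\lambda_a)\to\int gf\,d\nu$ for all piecewise continuous $f$. By duality, (1) gives $\int(1-sg)^2d\nu\le\varepsilon^2$.

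**A test vector.** Fix $j$. Call $I_0\times\dots\times I_j$ a *box* if the $I_k$ are pairwise disjoint closed subintervals of $\mathcal I$. Let $h$ be a finite linear combination of indicators of boxes. Define $u\in\mathbb R^d$ by

$$
u_{a_0}=n^{-(j+1)}\sum_{a_1,\dots,a_j}h(\lambda_{a_0},\dots,\lambda_{a_j})\,\lambda_{a_0}^{3/2}\lambda_{a_1}\cdots\lambda_{a_j}\sum_{\mathbf l}H_{\mathbf a,\mathbf l}.
$$

On a box, the divided difference is linear in $g$ with continuous coefficients. Lemma 3 therefore gives

$$
\mathbb E\langle\tilde w,u\rangle=n^{-(j+1)}\sum_{\mathbf a}h\,g[\mathbf a]\prod_k\lambda_{a_k}^2\ \longrightarrow\ \int h\,g[s_0,\dots,s_j]\,d\tau^{\otimes(j+1)}. \tag{4}
$$

Split $u=u^{\mathrm{rep}}+\sum_{\mathbf i\in[m]^{j+1}}u^{\mathbf i}$. Here $u^{\mathrm{rep}}$ collects the terms in which $\mathbf l$ repeats a sample. The vector $u^{\mathbf i}$ collects the other terms in which each $l_k$ belongs to machine $i_k$.

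**Repeated samples.** Any two polynomials $H_{\mathbf a,\mathbf l}$ are identical or orthogonal. Each has norm $O_j(1)$ and arises from $O_j(1)$ pairs $(\mathbf a,\mathbf l)$. Since $m$ is fixed, $O(n^j)$ sequences $\mathbf l$ have a repetition. Thus

$$
\mathbb E\|u^{\mathrm{rep}}\|^2=O\big(n^{-2j-2}d^{j+1}n^j\big)\to0 .
$$

**Many runs.** Suppose that $\mathbf i$ has more than $R$ runs. We show that $\mathbb E\langle\tilde w,u^{\mathbf i}\rangle\to0$. By linearity, we may assume that $h$ is the indicator of one box.

We use color-coding (Alon, Yuster and Zwick, 1995). Give each sample an independent uniform color in $\{0,\dots,j\}$, and keep only the terms in which each $l_k$ has color $k$. The expectation of the resulting vector over the coloring is $(j+1)^{-(j+1)}u^{\mathbf i}$.

Fix a coloring, and consider the rows of $Z/\sqrt n$ which have color $k$ and belong to machine $i_k$. Let $Y_k$ and $Y_k'$ be their restrictions to the columns with $\lambda_a\in I_k$ and $\lambda_a\in I_{k+1}$, respectively. The retained vector is

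$$
D_0Y_0^\top Y_0'\,D_1Y_1^\top Y_1'\cdots D_jY_j^\top\,\zeta'/\sqrt n,
$$

where the $D_k$ are bounded diagonal matrices and $\zeta'$ is a subvector of $\zeta$.

The blocks are disjoint, hence independent, and their sequence of owners has more than $R$ runs. Pad them with independent entries to size $d\times d$, and absorb the coordinate projections into the deterministic factors. Given $w^*$, $\zeta$ and the shared randomness, each machine's data is a function of its own rows of $Z$. So Lemma 4 applies after rescaling. Its uniformity, and the bound $\mathbb E\|\zeta'\|\le\sqrt n$, allow us to average over the conditioning and the coloring. This proves the claim.

**Few runs.** Let $u'$ be the sum of $u^{\mathbf i}$ over the at most $(m(j+1))^R$ sequences with $R$ runs or fewer. Fix $a_0$, and consider paths with distinct coordinates and distinct samples. Each such path is determined by its monomial, so these monomials are orthonormal. Hence

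$$
\limsup_d\mathbb E\|u'\|^2\le(m(j+1))^R\,L\int h^2\,d\tau^{\otimes(j+1)}.
$$

The vector $w^*$ is centered and independent of $u'$, so $\mathbb E\langle\tilde w,u'\rangle=\mathbb E\langle\tilde w-w^*,u'\rangle$. By Cauchy–Schwarz, the limit in (4) is at most

$$
\varepsilon\sqrt{L\,(m(j+1))^R}\ \|h\|_{L^2(\tau^{\otimes(j+1)})}.
$$

The divided difference of $g$ is square integrable on every box, and step functions are dense there. Since $\tau$ has no atoms, countably many boxes cover $\mathcal I^{j+1}$ up to a null set. The lemma follows by duality and monotone convergence. ∎

## G Proof of Lemma 6

We interpolate $g$ at random nodes. Let $\chi$ be a bounded probability density with respect to $\tau$, and put

$$
\rho_\chi(z)^2=\int|z-s|^2\chi(s)^2\,d\tau(s).
$$

The set $D_\chi=\{\rho_\chi<1\}$ is either empty or an open disc centered in the interior of $\mathcal I$. Draw $s_0,s_1,\dots$ independently from $\chi\,d\tau$, and consider the averaged Newton series

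$$
g_\chi(z)=\sum_{j\ge0}\mathbb E\Big[g[s_0,\dots,s_j]\prod_{k<j}(z-s_k)\Big].
$$

Its $j$-th term is a polynomial in $z$. By Cauchy–Schwarz, this term has modulus at most

$$
M(j+1)^{R/2}\,\|\chi\|_{L^2(\tau)}\,\rho_\chi(z)^j .
$$

So $g_\chi$ is analytic on $D_\chi$, and is bounded by a constant times $M$ on each compact subset.

For $z\in\mathcal I$, Newton's formula expresses $g(z)$ minus the first $j$ terms as

$$
\mathbb E\Big[g[s_0,\dots,s_{j-1},z]\prod_{k<j}(z-s_k)\Big].
$$

On $\mathcal I\cap\{\rho_\chi\le\rho\}$ with $\rho<1$, this remainder has $L^2(\tau)$ norm at most $M(j+1)^{R/2}\rho^j$, which tends to zero. Hence $g_\chi=g$ almost everywhere on $\mathcal I\cap D_\chi$.

If two of these discs intersect, then their intersection is convex and contains a subinterval of $\mathcal I$ between their centers. The two series agree on that subinterval, and so on the whole intersection. They therefore define one analytic function on $\bigcup_\chi D_\chi$.

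This union contains $\Omega$. Indeed, for $z\in\Omega$, take $\chi(s)$ proportional to $(|s-z|^2+\beta)^{-1}$. For small $\beta>0$,

$$
\rho_\chi(z)^2\le\Big(\int\frac{d\tau(s)}{|s-z|^2+\beta}\Big)^{-1}<1 .
$$

Finally, $\overline{\Omega_\theta}$ is covered by finitely many compact subsets of such discs, chosen independently of $g$. This gives the bound $CM$. ∎

## H Proof of Theorem 3

Constants $C$ depend only on $\nu,\gamma,R,\theta$. Take $g$ and $\varepsilon$ from Lemma 5, extend $g$ by Lemma 6, and let $f(z)=1-zg(z)$. Then

$$
f(0)=1,\qquad \int_{\mathcal I}|f|^2d\nu\le\varepsilon^2,\qquad \max_{\overline{\Omega_\theta}}|f|\le1+C\varepsilon m^{R/2}.
$$

The case $j=0$ of Lemma 5 gives $1-\varepsilon\le\|sg\|_{L^2(\nu)}\le C\varepsilon m^{R/2}$. We may therefore drop the term $1$ in the last bound, after enlarging $C$.

Let $\eta$ be the part on $\mathcal I$ of the harmonic measure of $\Omega_\theta\setminus\mathcal I$ at $0$. Its mass is $1-\omega_\theta$. It is dominated by the harmonic measure of $\mathbb C\setminus\mathcal I$ at $0$, so its density is at most $C/\sqrt{(s-\lambda)(L-s)}$. This function lies in $L^{4/3}$. Hölder's inequality and the lower bound on the density of $\nu$ give

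$$
\int|f|^{1/2}d\eta\le C\varepsilon^{1/2}.
$$

By Jensen's inequality, $\int\log|f|\,d\eta\le(1-\omega_\theta)\log(C\varepsilon)$. Since $\log|f|$ is subharmonic,

$$
0=\log|f(0)|\le(1-\omega_\theta)\log(C\varepsilon)+\omega_\theta\log\big(C\varepsilon m^{R/2}\big).
$$

Thus $\varepsilon^2\ge C^{-2}m^{-R\omega_\theta}$. The limiting risk is at least $\lambda\varepsilon^2$. ∎

## I Proofs of Corollaries 1 and 2

**Corollary 1.** If $\operatorname{Re}z\le-\mu$, then $\Phi(z)\le\Phi(-\mu)=1$. So $\omega$ is at least the probability that Brownian motion from $0$ reaches the line $\operatorname{Re}z=-\mu$ before the ray $[\lambda,\infty)$.

The map $z\mapsto\arcsin\frac{z+\mu}{\lambda+\mu}$ sends the region between the line and the ray onto the strip $0<\operatorname{Re}v<\pi/2$. Hence

$$
\omega\ge\frac2\pi\arccos\frac{\mu}{\lambda+\mu}\ge\frac2\pi\sqrt{\frac{2\lambda}{\lambda+\mu}} .
$$

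The first claim now follows from Theorem 1. The second follows from $s^2/(s+\mu)^2\le s/(4\mu)$. ∎

**Corollary 2.** Let $\Phi^*(z)=L^2/(\gamma|z-L|^2)$. Define $\omega$ using the disc $D=\{\Phi^*>1\}$ in place of $\Omega$.

If $|z-L|\ge L$ and $0<s\le L$, then

$$
|z-s|\ge|z-L|-(L-s)\ge\frac sL\,|z-L| .
$$

So $\Phi_d\le(1+o(1))\Phi^*$ outside $D$, uniformly over spectra in $\mathcal I$. The proofs of Lemma 1 and Theorem 2 apply with $\Phi^*$ in place of $\Phi$. They give the upper bounds, with one polynomial for all such $\Sigma$.

For the lower bounds, let $\nu$ put almost all of its mass near $L$. Its domain $\Omega$ then contains any prescribed compact subset of $D$, so its exponent is at most $\omega+o(1)$. Now apply Theorem 3. The event $\|w^*\|>2$ is negligible after the projection of Section 4.1.

It remains to compute $\omega$. Apply $v=\sqrt\gamma\,(1-z/L)$ and then $t=\frac12(v+1/v)$. This sends $\partial D$ to $[-1,1]$, the interval $\mathcal I$ to $[b,\infty]$, and the origin to $b_0\in(1,b)$. The Schwarz–Christoffel integral $\int[(t^2-1)(b-t)]^{-1/2}dt$ maps the upper half-plane onto a rectangle, in which these two segments are opposite sides. By reflection symmetry, the harmonic measure is linear across the rectangle. This gives the stated ratio.

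As $\kappa\to\infty$, we have $b-b_0\sim\sqrt{b_0^2-1}/\kappa$. The numerator is therefore asymptotic to $2\kappa^{-1/2}(b_0^2-1)^{-1/4}$. The denominator tends to $2(b_0+1)^{-1/2}\mathbf K(k)$, where $k^2=(b_0-1)/(b_0+1)$, that is, $k=(1-\sqrt\gamma)/(1+\sqrt\gamma)$. Dividing gives $1/\omega\sim\mathbf K(k)\sqrt{k\kappa}$. ∎
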